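# THE ASYMPTOTIC COST OF QUANTUM GLOBAL OPTIMISATION AT HIGH CONFIDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure random search needs about $N\ln(1/\varepsilon)$ samples to find the minimum of a black-box function on $N$ points with failure probability $\varepsilon$. We show that the optimal worst-case number of quantum queries is $(1+o(1))\sqrt{N\ln(1/\varepsilon)}$, provided $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(N)$. Here the distribution of objective values is unknown, and a Grover rotation counts as one query. The lower bound has an explicit form for every budget, and shows that minimisation is strictly harder than search with a known threshold. The upper bound comes from a new method that cancels its own errors by interference. Grover adaptive search, with rotation counts chosen from its record of successes, cannot attain it.

**Key words.** global optimisation, Grover adaptive search, Hahn polynomials, minimum finding, quantum query complexity

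**AMS subject classifications.** 68Q12, 68Q17, 90C26

## 1. Introduction

This paper determines how many queries a quantum computer needs to solve a finite black-box optimisation problem with high confidence.

Grover's algorithm [12] locates a unique marked point among $N$ with about $\frac\pi4\sqrt N$ queries, which is optimal [22]. Dürr and Høyer [10] built an $O(\sqrt N)$ minimisation method on the search procedure of [5]. Baritompa, Bulger and Wood [1] studied it as an instance of Grover adaptive search (GAS), proposed another instance, and compared the two by plotting success probability against effort. They observed that the early searches serve only to find a threshold for the last one. Their study suggests three questions. What is the best trade-off between effort and confidence over all quantum algorithms? Does ignorance of the threshold cost anything? Is some version of GAS optimal?

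Write $L=\ln(1/\varepsilon)$, where $\varepsilon$ is the failure probability. Buhrman, Cleve, de Wolf and Zalka [8] showed that search with an unknown number of marked points has cost of order $\sqrt{NL}$, with unmatched constants. Furrow [11] and Wang and Ying [18] gave minimisation methods of expected cost $O(\sqrt{NL})$. An expected cost of $2.1094\sqrt N$ for reaching the minimum is reported in [17]. Wu showed that the distribution of the output rank is a polynomial, found the optimal success probability with one comparison [19], and closely estimated it with two [20]. We know of no earlier matching constants for minimisation with a growing budget.

We count queries in the worst case and assume nothing about the distribution of objective values. Our results are as follows.

- If $L\to\infty$ and $L=o(N)$, the cost of finding the minimum is asymptotic to $\sqrt{NL}$. This is the square root of the cost of pure random search [7], with constant one.
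- With $T<N-1$ queries the worst-case failure probability is at least $\exp(-(T+1)^2/(N-T-1))$. For large $N$, the budget with which Grover's algorithm is almost certain to succeed therefore gives a minimiser a success probability below $0.47$.
- If $L\to\infty$ and $L=o(N)$, GAS needs at least $1.006\sqrt{NL}$ queries, however its rotation counts depend on its past successes.
- If any of the best $s$ points will do, where $L\to\infty$, $L=o(s)$ and $s=o(N)$, the cost is asymptotic to $\frac14L\sqrt{N/s}$. An adaptive search built from fixed-point searches attains this.

**Outline.** Section 2 states the problem and the main theorem. Section 3 collects the quantum tools. Section 4 proves the lower bounds, and Section 5 examines adaptive search. Section 6 constructs the parts of the new method, and Section 7 assembles them. Section 8 concludes.

## 2. Optimisation problem

We wish to minimise $f:S\to Y$, where $|S|=N$ and $Y$ is a finite set of reals. The *rank* of a point is the number of points with strictly smaller value.

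An *evaluation query* applies to the workspace a unitary depending on $x$ and $f(x)$. A *comparison query* applies one depending on $x$, $x'$ and the truth of $f(x)<f(x')$. The points $x,x'$ may be in superposition. As in [1], a Grover rotation costs one query, and operations that do not involve $f$ are free.

Let $Q(N,s,\varepsilon)$ be the least $T$ with the following property. For every $Y$, some algorithm making at most $T$ queries returns, for every $f:S\to Y$, a point of rank less than $s$ with probability at least $1-\varepsilon$.

**THEOREM 2.1.** *Let $L=\ln(1/\varepsilon)\to\infty$.*

*(a) If $L=o(N)$ and $s=o(L)$, in particular if $s=1$, then*
$$Q(N,s,\varepsilon)=(1+o(1))\sqrt{NL}.$$

*(b) If $L=o(s)$ and $s=o(N)$, then*
$$Q(N,s,\varepsilon)=(1+o(1))\tfrac14L\sqrt{N/s}.$$

*Both statements remain true if only comparisons, or only evaluations, are allowed.*

Our lower bounds allow both kinds of query. Our algorithms use comparisons. Three evaluations simulate a comparison, and one suffices once the threshold value is stored. Only Grover iterations with a fixed threshold contribute to the leading constants, so these are the same for evaluations.

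In the algorithms we break ties by a fixed ordering of $S$. In their analysis we name the points $0,\dots,N-1$ in the resulting order, so that $0$ is the minimum. The algorithms do not see these names.

## 3. Quantum computing

**Searching.** Let the threshold be the point $n$, and put $\sin^2\theta=n/N$. After $r$ Grover rotations, each of the $n$ better points has amplitude $\sin((2r+1)\theta)/\sqrt n$ [5].

For $1\le n\le N$, Dürr and Høyer's method reaches a rank below $n$ after $O(\sqrt{N/n})$ queries in expectation. This follows from the bound of [5] by the summation in [10] or [1, §6]. By Markov's inequality, a run cut off after $O(\sqrt{N/n})$ queries does so with probability at least $1/2$. We call this a *run with target $n$*.

**Implementing operators.** A unitary circuit *implements* a contraction $C$ if $C$ results from starting all registers other than the input at zero, running the circuit, and projecting all registers other than the output onto zero. This projection is the circuit's *flag*. A circuit *prepares* a unit vector if it implements that vector, so that no ancilla is left entangled with it.

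Costs add under products. Circuits selected by a control register share their queries. Hence $\sum a_iC_i/\sum|a_i|$ can be implemented at the largest of the costs of the $C_i$ [9]. We also use exact amplitude amplification [6]: if a circuit implements a vector $v$ of known norm, then $v/\|v\|$ can be prepared exactly with $O(1/\|v\|)$ uses of the circuit and its inverse.

The next lemma is a form of quantum signal processing [14, 16]. The count $d+1$ matters to us, and rests on the idea in [4] of controlling the direction of a walk.

**LEMMA 3.1.** *Let a self-adjoint circuit $W$ implement $H$. Let $d$ be even, and let $F$ be a polynomial of degree at most $d$ with $|F|\le1$ on $[-1,1]$. Write $F_0,F_1$ for its even and odd parts. Then*
$$\psi\mapsto|0\rangle F_0(H)\psi+|1\rangle F_1(H)\psi,$$
*and hence also $F(H)/\sqrt2$, can be implemented with $d+1$ uses of $W$.*

*Proof.* Let $\Gamma$ be the reflection fixing the states with zero ancillas, and put $U=\Gamma W$. On those states $(U+U^{-1})/2$ acts as $H$. Applying $U$ or $U^{-1}=W\Gamma$, as a control directs, takes one use of $W$.

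Put $x=(z+z^{-1})/2$. The vector $(F_0(x),zF_1(x))$ has norm at most one on $|z|=1$, and its exponents lie in $\{-d,-d+2,\dots,d\}$. By the Fejér–Riesz theorem, a third component with such exponents completes it to a unit vector $p(z)$.

Since $\|p\|^2=1$, the coefficients of $z^d$ and $z^{-d}$ are orthogonal. Let $\Pi$ project onto the first of them. Then
$$p=(z\Pi+z^{-1}(I-\Pi))\,p',$$
where $p'$ has the same form with $d-1$ in place of $d$. After $d$ such steps a constant vector remains. Substitute $U$ for $z$, remove the extra factor $U$ from the second component, and let the flag reject the third. □

## 4. A limit on all algorithms

We combine the polynomial method [2] with a Ramsey reduction to order types, of the kind used in [15].

Put $N'=N-s$. For $i<N'$, the Hahn polynomials [13, §9.5]
$$P_i(x)=\sum_{r=0}^i\frac{(i+r)!}{(i-r)!\,r!^2}\,\frac{(-x)(-x+1)\cdots(-x+r-1)}{(N'-1)\cdots(N'-r)}$$
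are orthogonal on $\{0,\dots,N'-1\}$. Their norms, and their values at $-1$ by the Chu–Vandermonde identity, are
$$\sum_xP_i(x)^2=\frac{N'\pi_i}{2i+1},\qquad P_i(-1)=\pi_i,\qquad\text{where }\pi_i=\prod_{r=1}^i\frac{N'+r}{N'-r}.$$

**LEMMA 4.1.** *Let $T<N'$. Suppose that, for every $Y$, some $T$-query algorithm returns a rank of $s$ or more with probability at most $\varepsilon$ on every injective $f:S\to Y$. Then*
$$1-\varepsilon\le\varepsilon\sum_{l=1}^s\sum_{i=0}^T\frac{(2i+1)P_i(-l)^2}{N'\pi_i}.\tag{4.1}$$

*Proof.* Defer measurements to the end. Let $\Psi_f$ be the final state, and let $\Pi_x$ project onto the output $x$. For an $N$-element set $A\subseteq Y$, let $\rho_A$ be the distribution of the output rank when $f$ is a uniformly random bijection onto $A$.

Fix $\delta>0$ and colour $A$ by a rounding of $\rho_A$. If $Y$ is large enough, Ramsey's theorem gives values $y_{1-N}<\dots<y_{N-1}$ such that all their $N$-element subsets have $\rho_A$ within $\delta$, in each coordinate, of one of these distributions, $\rho$.

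List $S$ in uniformly random order as $x_0,\dots,x_{N-1}$. For $Z\subseteq\{1,\dots,N-1\}$ define
$$f_Z(x_i)=y_{-i}\quad(i\in Z),\qquad f_Z(x_i)=y_i\quad(i\notin Z).$$
An evaluation at $x_j$ depends only on whether $j\in Z$. So does a comparison of $x_j$ with $x_i$ for $i<j$.

Let $v(Z)$ be the direct sum of the vectors $\Pi_{x_0}\Psi_{f_Z}/\sqrt{N!}$ over all listings. It is a vector polynomial of degree at most $T$ in the indicator variables of $Z$. For fixed $Z$, the function $f_Z$ is a uniformly random bijection onto its range, and $x_0$ has rank $|Z|$. Hence $\|v(Z)\|^2$ is within $\delta$ of $\rho(|Z|)$.

Fix $n_0<s$. Let $\bar v(n)$ be the average of $v(Z)$ over the sets $Z\supseteq\{1,\dots,n_0\}$ of size $n$. This is a vector polynomial in $n$ of degree at most $T$. Only one set is averaged at $n=n_0$, and convexity applies at the other values, so
$$\|\bar v(n_0)\|^2\ge\rho(n_0)-\delta,\qquad\sum_{n=s}^{N-1}\|\bar v(n)\|^2\le\varepsilon+N\delta.$$
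Expanding $\bar v$ in the polynomials $P_i(n-s)$ and applying the Cauchy–Schwarz inequality gives
$$\rho(n_0)-\delta\le(\varepsilon+N\delta)\sum_{i=0}^T\frac{(2i+1)P_i(n_0-s)^2}{N'\pi_i}.$$
Sum over $n_0<s$ and let $\delta\to0$. □

**THEOREM 4.2.** *If $Q(N,1,\varepsilon)\le T<N-1$, then*
$$\varepsilon\ \ge\ \prod_{i=0}^T\frac{N-1-i}{N+i}\ \ge\ \exp\Big(-\frac{(T+1)^2}{N-T-1}\Big).$$

*Proof.* For $s=1$ the sum in (4.1) telescopes:
$$1+\sum_{i=0}^T\frac{(2i+1)\pi_i}{N'}=\pi_T\,\frac{N'+T+1}{N'}=\prod_{i=0}^T\frac{N+i}{N-1-i}.$$
The $i$th factor on the right is at most $\exp((2i+1)/(N-T-1))$. □

With $T\sim\frac\pi4\sqrt N$, the success probability is thus at most $1-e^{-\pi^2/16}+o(1)<0.47$. If the value of a unique minimum were known, Grover's algorithm would succeed with probability tending to one.

**COROLLARY 4.3.** *Under the hypothesis of Lemma 4.1, let $T\to\infty$ and $T,s=o(N)$. Put $\tau=T/\sqrt N$. Then, uniformly in $0<u<1$,*
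$$\ln\Big(\frac1\varepsilon-1\Big)\le(1+o(1))\Big(\frac2u-1\Big)\tau^2+2s\ln\frac1{1-u}+\ln(s\tau^2)+o(1).\tag{4.2}$$

*Proof.* We have $(i+r)!/(i-r)!\le(i+\frac12)^{2r}$ and $\binom{l+r-1}{r}\le u^{-r}(1-u)^{-l}$. Therefore, for $l\le s$ and $i\le T$,
$$0\le P_i(-l)\le(1-u)^{-s}\exp\frac{(i+\frac12)^2}{u(N'-T)}.$$
Also $\pi_i\ge\exp(i(i+1)/N')$. Substitute these into (4.1). The resulting exponential factor is largest at $i=T$, and $\sum_{i\le T}(2i+1)=(T+1)^2$. □

*Proof of the lower bounds in Theorem 2.1.* Fix $c<1$. In case (a), take $T\sim c\sqrt{NL}$ and a fixed $u$ with $(2/u-1)c^2<1$. In case (b), take $T\sim\frac c4L\sqrt{N/s}$ and $u=\tau/\sqrt s\to0$. The right side of (4.2) is then $((2/u-1)c^2+o(1))L$ or $(c+o(1))L$, respectively. The left side is $L-o(1)$, so $T$ queries do not suffice. □

## 5. Adaptive search

GAS starts from a uniformly random *incumbent*. Each iteration makes $r$ Grover rotations with the incumbent as threshold, measures a point, and keeps it if it is better. This costs $r+1$ queries.

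We let the rotation counts and the stopping rule depend on random bits and on which earlier iterations succeeded. This covers both methods studied in [1], and any Bayesian rule based on those outcomes.

**THEOREM 5.1.** *Let $L\to\infty$ with $L=o(N)$. Suppose that such a GAS ends with the minimum as its incumbent, with probability at least $1-\varepsilon$, on every injective $f$. Then its worst-case cost eventually exceeds $1.006\sqrt{NL}$.*

*Proof.* Suppose the cost is at most $T=\lfloor1.006\sqrt{NL}\rfloor$. Put $\tau=T/\sqrt N$, $\delta=0.01$ and $m=\lceil4\delta^2\tau^2\rceil$.

Consider the incumbent after the last iteration that ends within $(1-\delta)T$ queries. Let $\varepsilon_1$ be the probability that its rank exceeds $m$. Corollary 4.3, with $s=m+1$ and $u=1-4\delta^2$, gives
$$\ln(1/\varepsilon_1)\le(0.98715+o(1))\tau^2.$$

Condition on this event. If the rank never falls to $m$ or below, the algorithm fails. Otherwise the first such rank $n$ is uniform on $\{0,\dots,m\}$, independently of the random bits and the record of successes.

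Let $r_1,r_2,\dots$ be the rotation counts that would be used from then on if every iteration failed. They do not depend on $n$, and $\sum(2r_i+1)\le2\delta T$. Every iteration does fail with probability $F(n)^2$, where
$$F(z)=\prod_i\cos\big((2r_i+1)\arcsin\sqrt{z/N}\big).$$
This function is analytic for $|z|<N$, and $F(0)=1$. On $|z|=4m$ we have
$$|F(z)|\le\exp\big((4+o(1))\delta\tau\sqrt m\big)\le e^{(2+o(1))m}.$$
Integration around this circle gives
$$\Big|\sum_{n=0}^m(-1)^n\binom mnF(n)\Big|=\Big|\frac{m!}{2\pi i}\oint\frac{F(z)\,dz}{z(z-1)\cdots(z-m)}\Big|\le(e/3)^me^{o(m)}\to0.$$
So $|F(n)|\ge2^{-m-1}$ for some $1\le n\le m$, and consequently $\varepsilon\ge\varepsilon_14^{-m-1}/(m+1)$. This yields $L\le(0.9878+o(1))\tau^2$, which is impossible because $0.9878\times1.006^2<1$. □

**Large targets.** For a large target, adaptive search becomes optimal when its steps are the fixed-point searches of Yoder, Low and Chuang [21]. For odd $d$ and $0<\alpha<1$, such a search makes $(d-1)/2$ queries, each applying a chosen phase to the marked points. If the marked fraction is at least $\alpha$, it fails with probability at most $4e^{-2d\sqrt\alpha}$. On success it returns a uniformly random marked point.

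*Proof of the upper bound in Theorem 2.1(b).* Fix large constants $B$ and $\ell$. Take the best result of $\lceil2L\rceil$ runs with target $Bs$. This costs $O(L\sqrt{N/(Bs)})$, and gives a rank below $Bs$ except with probability at most $\varepsilon/2$.

Next make $n=\lceil L/(\ell-1)\rceil$ fixed-point searches with $\alpha=s/N$, updating the incumbent after each. At a cost of $(\frac{\ell+2}4+o(1))\sqrt{N/s}$, each fails with probability at most $e^{-\ell}$ while the rank is at least $s$.

Successive improvements land on given ranks $r_1>\dots>r_j$ with probability at most $\prod(r_i+1)^{-1}$. The sum of these products over ranks in $[s,Bs)$ is at most $(\ln B)^j/j!$. The probability of ending outside the target is therefore at most
$$\sum_j\binom nje^{-\ell(n-j)}\frac{(\ln B)^j}{j!}\le\varepsilon\,(2/e)^n\exp(e^\ell\ln B),$$
which is eventually below $\varepsilon/2$. The total cost is
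$$\Big(\frac{\ell+2}{4(\ell-1)}+O(B^{-1/2})+o(1)\Big)L\sqrt{N/s}.$$
Let $B,\ell\to\infty$. □

## 6. A new method

The method starts from a crude minimiser, of cost $O(t\sqrt N)$, whose error has amplitude about $\kappa=e^{-t^2/2}$. We arrange that anyone who holds the true minimum can manufacture a copy of this error.

A second branch of the computation finds the minimum crudely, manufactures the copy, and cancels the error by interference. The second branch has its own error, of size about $\kappa^2$, which is cancelled in the same way. After $k$ levels the error is about $\kappa^k$. The copies involve up to $k$ quantum walks on disjoint sets of points. These can run together for $\sqrt k$ times the cost of one, so the leading cost is $t\sqrt{kN}$.

The use of an auxiliary state to drive a conversion was suggested by the catalysts of Belovs and Yolcu [3], though we need none of their results.

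**Conventions.** Let $L\to\infty$ and $R=\sqrt{N/L}\to\infty$. Fix an integer $k\ge2$, and put
$$t=\sqrt{L/(k-1)},\qquad\kappa=e^{-t^2/2},\qquad m=\lceil R^{1/8}\rceil,\qquad\Lambda=\lceil LR^{1/8}\rceil.$$
Let $M$ be an odd integer nearest to $R^{3/4}$, and put $n_*=N/(16(k+1)M^2)$.

- A circuit is *light* if its cost is $o(\sqrt{NL})=o(LR)$. A contraction is light if a light circuit implements it.
- A scalar is *moderate* if it is independent of $f$ and its modulus is at most $e^{o(L)}$.
- A vector is *negligible* if its norm is $e^{-\omega(L)}$. We write $\approx$ for equality up to a negligible vector.

All estimates are uniform in $f$, and may depend on $k$.

The order *based at $y$* is $y,y+1,\dots,N-1,0,\dots,y-1$. Given $y$ in a register, a comparison in this order costs $O(1)$ queries. We write $(y,y')$ for the set of points strictly between $y$ and $y'$ in this order, and we add names modulo $N$.

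**A light starting state.** Interference requires a state with no record of how it was found.

**LEMMA 6.1.** *A light circuit prepares a unit vector $b=\sum_nb_n|n\rangle$, whose coefficients are independent of $f$, such that $b_0\ge1/2$ and $\sum_{n\ge n_*}b_n|n\rangle$ is negligible.*

*Proof.* Let $\mathcal D$ relabel $S$ uniformly at random, and return the best result of one run with target $1$ and $\Lambda$ runs with target $n_*$. Its cost is $O(\sqrt N+\Lambda M)$, so it is light. Run coherently, with the relabelling kept in a register, it produces $\sum_n|n\rangle\chi_n$, where
$$\|\chi_0\|^2\ge1/2,\qquad\sum_{n\ge n_*}\|\chi_n\|^2\le2^{-\Lambda}.$$
Copy the output $n$, and run $\mathcal D^{-1}$ in the order based at $n$. This implements a vector $\sum\beta_n|n\rangle$ with $\beta_0=\|\chi_0\|^2$ and $|\beta_n|\le\|\chi_n\|$.

Each $\beta_n$ is an average over all relabellings, so it is independent of $f$. The norm of the vector is therefore known, and it lies in $[1/2,1]$. Apply exact amplitude amplification. □

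**A walk on lists.** A *stack* is a register whose basis states are lists of distinct points. For $I\subseteq S$, define
$$A_I|w\rangle=\sum_{x\in I,\ x\notin w}|wx\rangle,\qquad J_I=A_I-A_I^*,\qquad\xi_I=e^{tJ_I}|\emptyset\rangle.$$
Thus $\xi_I$ is a unit vector.

Let $e_i$ be the normalised uniform superposition of the lists of length $i$ from $I$. If $|I|=n$, then $A_Ie_i=\sqrt{n-i}\,e_{i+1}$ and $A_I^*e_{i+1}=\sqrt{n-i}\,e_i$. It follows that $\langle\emptyset|\xi_I\rangle=\varphi(n)$, where
$$\varphi(x)=\sum_{r\ge0}\frac{(-t^2)^r}{(2r)!}\,d_r(x).$$
Here $d_r(x)$ is the sum, over Dyck paths of length $2r$, of the product of the factors $x-i$, one for each upward step from height $i$. In particular $|\varphi(n)|\le1$ for the integers $0\le n\le N$.

**LEMMA 6.2.** *For $-1\le x\le N$ we have $|\varphi(x)|\le\varphi(-1)=1/\kappa$. Truncating the series at $r=D=\lceil6t\sqrt N\rceil$ gives a polynomial of degree at most $D$, which is eventually within $2^{-D}$ of $\varphi$ on this interval.*

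*Proof.* Since $|d_r(x)|\le4^r(N+r)^r$, the $r$th term has modulus at most $(e^2t^2(N+r)/r^2)^r$. For $r>D$ this is eventually at most $2^{-r}$, because $t=o(\sqrt N)$. This proves the second claim.

Let $K_*$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\sqrt2,\dots$. It is the Jacobi matrix of the standard normal distribution, so
$$(-1)^rd_r(-1)=(K_*^{2r})_{00}=(2r-1)!!.$$
Hence $\varphi(-1)=e^{t^2/2}$.

For general $x$, let $K$ be a finite tridiagonal matrix with zero diagonal and
$$K_{i+1,i}=|x-i|^{1/2},\qquad K_{i,i+1}=-\operatorname{sgn}(x-i)\,|x-i|^{1/2}.$$
As its size grows, $(e^{tK})_{00}\to\varphi(x)$. Put $q=\lfloor x\rfloor+1$. Treat the indices $0,\dots,q$ as block $0$, and the index $q+g$ as block $g$.

The part of $K$ inside block $0$ is antisymmetric, so its exponential is orthogonal. The remaining entries join blocks $g$ and $g+1$, and have modulus at most $\sqrt{g+1}$. Taking block norms in the Lie product formula bounds $|(e^{tK})_{00}|$ by $\sum_rt^{2r}(K_*^{2r})_{00}/(2r)!=e^{t^2/2}$. □

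**The crude minimiser.** We now use $\kappa\varphi(n-1)$ as a filter on the rank $n$. It equals one at the minimum, and has modulus at most $\kappa$ at every other point.

**LEMMA 6.3.** *There is an absolute constant $c_0$ such that, eventually, $c_0t\sqrt N$ queries prepare a state*
$$h\approx\nu\Big(b_0|0\rangle+\kappa\sum_{n\ge1}b_n\varphi(n-1)|n\rangle\Big),\tag{6.1}$$
*where $\nu\in[1,2]$ is independent of $f$.*

*Proof.* Given the point $n$, conjugate the phase oracle with threshold $n$ by the preparation of the uniform superposition. This self-adjoint circuit implements the scalar $1-2n/N$ with one query.

By Lemmas 3.1 and 6.2, $O(D)$ queries implement a fixed multiple of the polynomial approximating $\kappa\varphi(n-1)$. The error $2^{-D}$ is negligible. Apply this to $b$. The result has a known norm, bounded below by an absolute constant, so exact amplitude amplification finishes the proof. The bounds on $\nu$ hold because the bracket in (6.1) has norm in $[1/2,1]$. □

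**Several walks at once.** Define unit vectors by $\Omega_0(y)=1$ and
$$\Omega_j(y)=\sum_nb_n\,|y+n\rangle\otimes\xi_{(y,y+n)}\otimes\Omega_{j-1}(y+n).$$
Thus $\Omega_j(y)$ holds a chain of points $y_1,\dots,y_j$ following $y_0=y$, together with a walk on each gap $I_i=(y_{i-1},y_i)$.

Project $\Omega_{j+1}(0)$ onto the states in which the first point is not $0$ and the first stack is empty. The result is
$$\sum_{y\ge1}b_y\varphi(y-1)\,|y\rangle\,\Omega_j(y).\tag{6.2}$$
Its coefficients are those of the error in (6.1).

**LEMMA 6.4.** *Let $1\le j\le k$. Given $y$, a circuit of cost $(1+o(1))t\sqrt{kN}$ prepares a state $\widetilde\Omega_j(y)$ with the following property. There are light contractions $C^\pm$, controlled by $y$, and a moderate $a'\ge1$ such that, uniformly for $y<n_*$,*
$$\Omega_j(y)\approx a'C^+\widetilde\Omega_j(y),\qquad\widetilde\Omega_j(y)\approx a'C^-\Omega_j(y).$$

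*Proof.* Prepare $y_1,\dots,y_j$ by applying Lemma 6.1 in the order based at $y_0$, then at $y_1$, and so on. This is light. Apart from a negligible vector,
$$y_0\le y_1\le\dots\le y_j<(k+1)n_*.$$
We work on this part, where the gaps are disjoint and lie below $y_j$. Put $\sin^2\theta=y_j/N$ and $J=\sum_iJ_{I_i}$. The summands act on different stacks, so they commute. The stack state required by $\Omega_j(y)$ is therefore $e^{tJ}|\emptyset,\dots,\emptyset\rangle$.

*One search serves every gap.* Make $m$ Grover rotations with threshold $y_j$. Each better point then has amplitude $(2m+1)c/\sqrt N$, where
$$c=\frac{\sin((2m+1)\theta)}{(2m+1)\sin\theta}=\frac1{2m+1}\sum_{|l|\le m}\cos2l\theta.$$
With $O(k)$ queries, compute the index $i$ of the gap containing the point found. Reject if there is no such gap, or if the point is already in stack $i$. Otherwise move the point onto that stack. Finally, project the index register onto the uniform superposition of $1,\dots,k$. This circuit $V$ costs $m+O(k)$ and implements
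$$\frac{(2m+1)c}{\sqrt{kN}}\sum_iA_{I_i}.$$
Writing $\mathrm i=\sqrt{-1}$, the self-adjoint circuit $\mathrm i|1\rangle\langle0|\otimes V-\mathrm i|0\rangle\langle1|\otimes V^*$ has the same cost. With its control qubit started in and projected onto $|+\rangle$, it implements
$$H=\frac{\mathrm i(2m+1)c}{2\sqrt{kN}}\,J.$$

*Running the walks.* Put $\sigma=2t\sqrt{kN}/(2m+1)$, so that $e^{-\mathrm i\sigma H}=e^{tcJ}$, and put $\eta=R^{-1/8}$. By Cauchy's estimate on $|z|=e^{\pm\eta}$, the coefficient of $z^r$ in $e^{-\mathrm i\sigma(z+1/z)/2}$ has modulus at most $e^{\sigma\sinh\eta-|r|\eta}$.

Truncate at the first even degree exceeding $(1+\eta)\sigma$, and rescale to have modulus at most one. The resulting polynomial approximates $e^{-\mathrm i\sigma x}$ on $[-1,1]$ within $O(\eta^{-1}e^{-\eta^2\sigma/2})$. This is negligible, since $\eta^2\sigma$ has order $LR^{5/8}$.

Apply Lemma 3.1 to the empty stacks. As $H$ changes the total length of the stacks by one, the extra qubit in that lemma equals the parity of this length and can be erased. The flagged output is negligibly far from a unit vector, so the unflagged output is negligible. We obtain $e^{tcJ}|\emptyset,\dots,\emptyset\rangle$, up to a negligible error, at a cost of
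$$\big((1+\eta)\sigma+3\big)\big(m+O(k)\big)=(1+o(1))\,t\sqrt{kN}.$$
Let $\widetilde\Omega_j(y)$ be the complete output, including the ancillas.

*Correcting the time.* It remains to express $e^{\pm t(1-c)J}$ as moderate multiples of light contractions. The construction above with no rotations implements $H_0=J/(2\sqrt{kN})$ at cost $O(k)$.

The scalar $q=\sin^2M\theta$ can be implemented at cost $O(M)$: search with $(M-1)/2$ rotations, require a marked point, and undo the search. Since $M\sin\theta\le1/4$, we have $q\le1/4$ and $\theta=M^{-1}\arcsin\sqrt q$.

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. So $1-c$ is a power series in $q$, with no constant term, whose coefficients have absolute sum at most $\cosh(\pi m/M)-1=O(m^2/M^2)$. Therefore
$$e^{\pm t(1-c)J}=\sum_{r\le l}a^\pm_{l,r}\,q^lH_0^r,\qquad\sum|a^\pm_{l,r}|\le\exp O\big(t\sqrt N\,m^2/M^2\big)=e^{O(LR^{-1/4})}.$$
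The coefficients are independent of $f$, and their absolute sum is moderate. The terms with $l>\Lambda$ are negligible because $q\le1/4$. The others form a linear combination of contractions, each of cost $O(\Lambda M)=O(LR^{7/8})$, and this is light. □

## 7. Cancelling the error

Our circuits have a bounded number of *candidate registers*, each holding a point or a blank $\bot$. At the end we measure these and return the best point. A vector is *successful* if, in every basis state in its support, some candidate register holds $0$.

Let $\mathcal V_j$ be the class of vectors
$$v\approx aC\,\Omega_j(0),$$
where $a$ is moderate and $C$ is a light contraction whose circuit may also read, without changing it, a register holding the minimum. These are the errors that we know how to manufacture.

Members of $\mathcal V_j$ have norm at most $e^{o(L)}$. The class is closed under light contractions, moderate multiples, and sums of boundedly many terms. The vector (6.2) belongs to $\mathcal V_{j+1}$.

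Put $\gamma=\kappa^{1/(2k+2)}$ and $T_*=(c_0+\sqrt k)\,t\sqrt N$.

**LEMMA 7.1.** *Suppose a circuit of cost $(1+o(1))T_*$ or less prepares*
$$\Psi=g+\lambda v+w,$$
*where $g$ is successful, $v\in\mathcal V_j$ for some $1\le j\le k$, and $\lambda\ge e^{-O(L)}$ is independent of $f$. Then another circuit of cost $(1+o(1))T_*$ or less, with one more candidate register, prepares*
$$\Psi'=g'+\gamma\lambda v'+\gamma^{-1}\kappa\lambda v''+C'w.$$
*Here $g'$ is successful, $v'\in\mathcal V_j$, $v''\in\mathcal V_{j+1}$, and $C'$ is a light contraction.*

*Proof.* Write $v\approx aC\Omega_j(0)$ with $a\ge1$. Put
$$\mu=\frac{aa'\lambda\cot\gamma}{\nu b_0^2},\qquad\alpha=(1+\mu^2)^{-1/2}.$$
Let $U$ be the rotation through $\gamma$ taking $|\bot\rangle$ towards $b$ in the plane they span, and fixing the orthogonal complement. It is light, being a product of reflections about two states that light circuits prepare exactly. The new circuit is as follows.

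**Cancellation step**

1. With amplitude $\alpha$, leave the new candidate register blank and prepare $\Psi$.
2. With amplitude $\alpha\mu$, do the following instead:
   - (a) Prepare $h$ in the new register, and call its content $y$.
   - (b) Prepare $\widetilde\Omega_j(y)$.
   - (c) Run the unitary circuit for $CC^+$, presenting $y$ to it as the minimum, with output in the registers of $\Psi$.
3. Erase the qubit distinguishing the two branches, by testing whether the new register is blank.
4. Where the flag of step 2(c) holds, apply $U$ to the new register. In the first branch the flag always holds, since the ancillas of step 2 stay at zero.

The branches share their queries, so Lemmas 6.3 and 6.4 give the stated cost. We follow the parts of the state, omitting the common factor $\alpha$.

First consider the part of the second branch with $y\ge1$. By (6.1) and Lemma 6.4, it is, up to a negligible error, $\mu\nu\kappa a'$ times the image of (6.2) under a light contraction. That contraction applies $C^-$ and then the circuit of step 2(c). The terms with $y\ge n_*$ are negligible by Lemma 6.1. Since $\mu\gamma/\lambda$ is moderate, this part contributes $\gamma^{-1}\kappa\lambda v''$ with $v''\in\mathcal V_{j+1}$, both before and after step 4.

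Next consider the part of the second branch with $y=0$. Its unflagged component is successful, and step 4 leaves it alone. Up to a negligible error, its flagged component is
$$\frac{\mu\nu b_0}{aa'}\,|0\rangle v=\frac{\lambda\cot\gamma}{b_0}\,|0\rangle v.$$
This meets the term $\lambda|\bot\rangle v$ from the first branch. We have
$$U|\bot\rangle=\cos\gamma\,|\bot\rangle+\sin\gamma\,b,\qquad U|0\rangle=|0\rangle-b_0\big(\sin\gamma\,|\bot\rangle+(1-\cos\gamma)\,b\big),$$
and hence
$$U\Big(|\bot\rangle+\frac{\cot\gamma}{b_0}|0\rangle\Big)=\frac{\cot\gamma}{b_0}|0\rangle+\tan(\gamma/2)\,b.$$
The blank component has cancelled. What remains is a successful vector together with $\lambda\tan(\gamma/2)\,b\otimes v$, which has the form $\gamma\lambda v'$ with $v'\in\mathcal V_j$.

Finally, $g$ stays successful, because $U$ does not touch the old candidate registers. The vector $w$ is subjected to a light contraction. The factor $\alpha\le1$ can be absorbed into each term. The negligible errors can be absorbed into $v'$, since $\gamma\lambda\ge e^{-O(L)}$. □

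*Proof of the upper bound in Theorem 2.1(a).* It suffices to take $s=1$. Put $\zeta=\kappa/\gamma^2$, so that $\zeta^{k+1}=\kappa^k$. We claim that, for every fixed $r\ge2$, a circuit of cost at most $(1+o(1))T_*$ prepares a state
$$g+\gamma^r\sum_{j=1}^k\zeta^jv_j+\zeta^{k+1}v_{k+1},\tag{7.1}$$
with $g$ successful and each $v_j\in\mathcal V_j$.

For $r=2$ take $h$. By (6.1) and (6.2), its error is $\kappa v_1=\gamma^2\zeta v_1$ with $v_1\in\mathcal V_1$.

Given (7.1), apply Lemma 7.1 to each of the $k$ middle terms in turn, treating all other errors as $w$. The term $\gamma^r\zeta^jv_j$ is replaced by
$$\gamma^{r+1}\zeta^jv'+\gamma^{r+1}\zeta^{j+1}v'',\qquad v'\in\mathcal V_j,\quad v''\in\mathcal V_{j+1}.$$
The other terms keep their classes and coefficients. Collecting terms gives (7.1) for $r+1$, which proves the claim.

Take $r=2k(k+1)$, so that $\gamma^r=\kappa^k$. The number of cancellation steps depends only on $k$. The unsuccessful part of (7.1) has norm at most $e^{o(L)}\kappa^k$. The failure probability is therefore at most
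$$e^{o(L)}\kappa^{2k}=\exp\Big(-\frac{kL}{k-1}+o(L)\Big),$$
which is eventually less than $\varepsilon$. Selecting the best candidate takes $O(1)$ further queries. Thus
$$\limsup\frac{Q(N,1,\varepsilon)}{\sqrt{NL}}\le\frac{c_0+\sqrt k}{\sqrt{k-1}}.$$
As $c_0$ is an absolute constant, letting $k\to\infty$ completes the proof. □

## 8. Conclusion

When $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(N)$, the optimal worst-case query cost of finding a global minimum is asymptotically the square root of the cost of pure random search. No choice of rotation counts based on past successes lets Grover adaptive search attain it. The method that does attain it spends almost all its queries on walks among points worse than one it already holds.

The result has limits. We count queries and not gates, and the convergence in Section 7 is slow, so we make no claim of advantage at practical confidence levels. If erasing a computed objective value is charged as a separate query, our upper bounds double, and we have not shown that the doubled constants are sharp.

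Two cases remain open. One is the exact cost for fixed $\varepsilon$, where Theorem 4.2 supplies only a lower bound. The other is the transition between the two parts of Theorem 2.1, where $s$ and $\ln(1/\varepsilon)$ are comparable.
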